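# A Polynomial Lower Bound for Load Balanced Facility Location with Unsplittable Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Load Balanced Facility Location, each client sends its whole demand to one facility, and each open facility has to collect a prescribed amount. Guha, Meyerson and Munagala showed that if a facility may fall short by a fraction $\delta$, the cost can be kept within $O(1/\delta)$ times the optimum. We prove that a polynomial dependence on $1/\delta$ is necessary. Unless $NP\subseteq BPP$, for every sufficiently small constant $\delta$, every polynomial time algorithm for general metrics and general demands has ratio $\Omega(\delta^{-1/43})$. This holds even with a common lower bound and no opening costs, and the running time may depend on $\delta$ arbitrarily. The same bound holds for unsplittable facility location with uniform capacities that may be exceeded by a fraction $\delta$. We also note that a deterministic algorithm whose running time is polynomial in $1/\delta$ as well cannot achieve ratio $O(\delta^{-1+\epsilon})$ for Load Balanced Facility Location unless $P=NP$.

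## 1 Introduction

This paper studies what it costs to meet lower bounds on facility loads almost exactly. The known guarantee deteriorates as the permitted shortfall goes to zero. We show that, when clients have different demands which cannot be split, such deterioration is inherent in the problem.

**Load Balanced Facility Location** Guha, Meyerson and Munagala [10] introduced this problem as a step towards Access Network Design. In their formulation client $j$ has a demand $d_j$ and is assigned to a single facility, and an open facility $i$ needs total demand at least $L_i$. Their Theorem 7.2 gives a tradeoff: every open facility can be given load $\alpha L_i$ at $O(\frac{1+\alpha}{1-\alpha})$ times the optimal cost. With $\delta=1-\alpha$, which we call the *slack*, the ratio is $O(1/\delta)$.

Later work removed the tradeoff for unit demands, obtaining constant ratios with no slack [20, 1, 15]. For general demands some slack is needed, since exact lower bounds can encode number partitioning. However, any constant slack lets an algorithm round the numbers, and this makes number partitioning easy. One might therefore expect a ratio independent of $\delta$, with only the running time growing as $\delta$ decreases.

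We show that this is false unless $NP\subseteq BPP$: for every sufficiently small constant $\delta$, the ratio must be $\Omega(\delta^{-1/43})$ (Theorem 6.1). Under this assumption the best possible tradeoff is $(1/\delta)^{\Theta(1)}$, and only the exponent in [10] can be improved. We have not optimized the constants.

**Unsplittable Capacitated Facility Location** In our instances the total demand equals the sum of the lower bounds. We can therefore read the lower bounds as capacities, and obtain the same hardness when uniform capacities may be exceeded by a factor $1+\delta$ (Theorem 6.2).

**Techniques** For constant slack, a reduction has only a constant number of distinguishable demands to work with. The metric also forbids no assignment; it only charges for it. Our reduction overcomes these restrictions in three steps.

First we build a graph whose vertices consume and produce goods of $s^{O(1)}$ types. Running all its jobs needs little transport. Running the same jobs on trees that map into the graph needs $\Omega(s)$ times more, and a system of prices certifies this.

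Next we prove a form of Label Cover hardness with an unusual soundness property. A satisfiable formula gives a graph containing a lift of the gadget. An unsatisfiable formula gives a graph in which every subgraph with few labels per vertex breaks, after a few deletions, into pieces lying over trees.

Finally we encode goods and jobs by integer demands of size $s^{O(1)}$. The gadget and the label sets are enormous in terms of $s$, but their sizes do not affect the demands.

### 1.1 Previous Results

Bicriteria algorithms were found independently in [10] and by Karger and Minkoff [11]. For unit demands and a common lower bound, Svitkina [20] gave a 448-approximation without slack, and Ahmadian and Swamy [1] improved the ratio to 82.6. Li [15] obtained ratio 4000 for unit demands and general lower bounds. The problem inherits the 1.463 hardness of facility location [9]. For constant slack, we know of no published lower bound that grows as $\delta\to0$. The observation that exact lower bounds with unsplittable demands encode number partitioning is not ours; we believe it goes back to [20]. Theorem 6.3 is a quantitative form of it.

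For unsplittable demands and uniform capacities, Bateni and Hajiaghayi [4] gave a logarithmic approximation with violation $1+\delta$. Behsaz, Salavatipour and Svitkina [5] gave constant approximations with violations $3/2$ and $4/3$.

Our gadget adapts an idea from Banach space theory. Sobczyk [19] used Hadamard matrices to find subspaces of $\ell_\infty^K$ onto which every projection has norm $\Omega(\sqrt K)$. Lindenstrauss [16] related Lipschitz projections to linear ones, and Przesławski and Yost [17] proved lower bounds of this kind for Lipschitz selections from convex sets. We give a finite, self-contained version.

Sparsifying a constraint system by sampling and a union bound goes back to Trevisan [21]. It was applied to two-prover games by Laekhanukit [13] and by Lee and Manurangsi [14]. Changing only a few coordinates along each constraint is borrowed from Khot's smooth Label Cover [12]. We also use ball growing [3], and an encoding by digits in the style of [8].

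### 1.2 Organization of the Paper

Section 2 gives the model and the hardness theorem we start from. Section 3 constructs the gadget, and Section 4 proves the Label Cover result. Section 5 combines them into a facility location instance. Section 6 derives the lower bounds.

## 2 The Model

An instance consists of facilities and clients in a finite metric $c$. Facility $i$ has an opening cost $f_i$ and a lower bound $L_i$, and client $j$ has a demand $d_j$. A solution assigns each client $j$ to one facility $i(j)$. A facility is *open* if it receives a client, and its *load* is the total demand it receives. The cost is
$$\sum_{i\text{ open}}f_i+\sum_j d_j\,c(j,i(j)).$$
The solution is *feasible* if every open facility $i$ has load at least $L_i$. This is the problem of [10, Section 7].

**Definition 2.1** *An algorithm is a $\lambda$-approximation with slack $\delta$ if, whenever a feasible solution exists, it returns a solution costing at most $\lambda$ times the cheapest feasible one, in which every open facility $i$ has load at least $(1-\delta)L_i$.*

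A randomized algorithm must do this with probability at least $2/3$. In the *capacitated* version, feasible loads are at most a common capacity $U$, and slack $\delta$ allows loads up to $(1+\delta)U$.

Given a graph homomorphism, we say that a vertex or edge lies *over* its image. A *lift* of a graph $G$ has the same number of vertices over each vertex of $G$, and a perfect matching over each edge. Lifting preserves degrees and does not decrease the girth.

Every finite graph has lifts of arbitrarily large girth. To see this, take the vertex set $V(G)\times\mathbb F_2^{E(G)}$, and let the edges over $g$ flip coordinate $g$. A cycle in this lift projects to a non-backtracking closed walk that uses every edge an even number of times. The girth therefore at least doubles, and we can repeat.

We use the following consequence of the PCP theorem [2] and parallel repetition [18], in the form given by Feige [7].

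**Theorem 2.1** *There are a constant $0<\gamma<1$ and a polynomial time reduction from SAT to 3CNF formulas, with three distinct variables per clause and five occurrences per variable, as follows. Satisfiable inputs give satisfiable formulas (Yes formulas). Unsatisfiable inputs give formulas (No formulas) for which, for every $\ell\ge1$, the following game is won with probability at most $\gamma^\ell$.*

*Choose $\ell$ independent uniform clauses and a uniform variable from each. One player sees the clauses and names a satisfying assignment for each. The other sees the variables and names a value for each. They win if they agree in all $\ell$ positions.*

## 3 The Exchange Gadget

### 3.1 Rules and Prices

There is a finite set of *types* of goods. A *rule* $\rho$ consumes a multiset $\mathrm{In}(\rho)$ of two types and produces a multiset $\mathrm{Out}(\rho)$ of two types, with no type on both sides. It has a *value* $\mathrm{val}(\rho)$. A *price vector* $p$ assigns a real number to each type, and extends to multisets by addition.

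Throughout, $s\ge4$ is a power of two and $R=2s^6$.

**Definition 3.1** *An $s$-gadget is a finite graph $G$ in which every vertex $v$ has a list of rules, whose entries are called jobs, and a nonempty set $Q(v)$ of price vectors with entries in $[-R,R]$. The following must hold.*

- *(G1) There are at most $s^4$ types, at most $s^4$ distinct rules, and at most $|V(G)|$ jobs. Values lie in $[0,R]$, and the jobs have total value at least $s|V(G)|/16$.*
- *(G2) The outputs of all jobs can be matched bijectively to the inputs of all jobs, preserving types, with total distance at most $|V(G)|$.*
- *(G3) If $\rho$ is listed at $v$ and $p\in Q(v)$, then $p(\mathrm{In}(\rho))-p(\mathrm{Out}(\rho))=\mathrm{val}(\rho)$.*
- *(G4) If $v,v'$ are adjacent and $p\in Q(v)$, then some $p'\in Q(v')$ has $\|p-p'\|_\infty\le4$.*

On a tree, (G4) lets us choose slowly varying prices one edge at a time. By (G3), such prices force the transport to be at least a quarter of the total value. Property (G2) says that on $G$ itself far less transport suffices.

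A lift of an $s$-gadget is again an $s$-gadget. We copy the lists and price sets, and for (G2) we take all lifts of the paths joining matched pairs.

### 3.2 The Construction

Let $s=2^j$, $K=s^2$ and $T=2s^5$, so that $R=sT$. The *basic types* are the $K$ elements $\kappa=(\kappa_1,\kappa_2)$ of $\mathbb F_2^j\times\mathbb F_2^j$. Put $b(\kappa)=(-1)^{\kappa_1\cdot\kappa_2}$ and $\chi_a(\kappa)=(-1)^{a\cdot\kappa}$. Inner products are unnormalized sums over the basic types. Summing first over $\kappa_2$ gives $\langle\chi_a,b\rangle=s\,b(a)$.

Let $\mathcal A=\{a:b(a)=-1\}$ and $m=|\mathcal A|$. The case $a=0$ of the identity shows that $m=(K-s)/2$, so $K/4\le m\le K/2$. Since $0\notin\mathcal A$, every $\chi_a$ with $a\in\mathcal A$ has $K/2$ entries of each sign. The sign vectors $u_\kappa(\kappa')=-b(\kappa+\kappa')$ satisfy
$$\langle\chi_a,u_\kappa\rangle=s\,\chi_a(\kappa)\qquad(a\in\mathcal A).\tag{1}$$

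For each $a\in\mathcal A$ we build two complete binary trees. The leaves of the *positive* tree are the basic types with $\chi_a=1$, and those of the *negative* tree are the others. Each internal node is a new type. Its price is always defined as the average price of the leaves below it, so bounds on basic prices and on their differences extend to all types.

**Prices.** For a point $z$ of the cube $[0,T]^{\mathcal A}$, let
$$Q(z)=\{p:\ \|p\|_\infty\le R,\ \ \langle\chi_a,p\rangle=s z_a\text{ for all }a\in\mathcal A\}.$$
This set contains $p^\circ(z)=\frac1s\sum_a z_a\chi_a$, whose norm is at most $mT/s\le R/2$.

Call $z$ and $z'$ *close* if some $u$ with $\|u\|_\infty\le1$ has $\langle\chi_a,u\rangle=s(z'_a-z_a)$ for all $a\in\mathcal A$. There are two sources of close pairs.

- By (1), $z$ is close to $z+w_\kappa$, where $w_\kappa=(\chi_a(\kappa))_{a\in\mathcal A}$.
- If the segment between any two points $z,z'$ of the cube is divided into $R$ equal steps, consecutive points are close. Here we take $u=(p^\circ(z')-p^\circ(z))/R$.

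**Lemma 3.1** *If $z,z'$ are close and $p\in Q(z)$, then some $p'\in Q(z')$ has $\|p-p'\|_\infty\le4$.*

**Proof:** Let $p'=(1-\frac2R)(p+u)+\frac2R\,p^\circ(z')$. It satisfies the equations at $z'$, and its norm is at most $(1-\frac2R)(R+1)+1\le R$. Also $\|p'-p\|_\infty\le1+\frac2R(R+\frac R2)=4$. ■

**Jobs.** The *bundle* of $a\in\mathcal A$ consists of the following jobs.

1. For each internal node $x$ of the positive tree, with children $l,r$ and $2^h$ leaves below it, take $2^{h-1}$ copies of the rule $\{l,r\}\to\{x,x\}$. Its value is 0.
2. For the two roots $x_+,x_-$, take $K/4$ copies of $\{x_+,x_+\}\to\{x_-,x_-\}$. Its value is $4T/s$.
3. For the negative tree, take the rules $\{x,x\}\to\{l,r\}$ with the multiplicities of item 1. Their value is 0.

Within a bundle all new types cancel, and the net consumption of basic type $\kappa$ is $\chi_a(\kappa)$. The bundle has total value $sT$ and contains $\frac K4(2\log_2\frac K2+1)\le s^3$ jobs. The *reversed bundle* swaps inputs with outputs, and all its rules have value 0.

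Let $\Lambda=\{0,\dots,T\}^{\mathcal A}$ and $n_0=|\Lambda|$. At $z\in\Lambda$ we place the bundle of every $a$ with $z_a=T$, and the reversed bundle of every $a$ with $z_a=0$.

**Lemma 3.2** *The outputs can be routed to the inputs, preserving types, using at most $2Kn_0$ steps in total, each between close points of the cube.*

**Proof:** Send one unit of type $\kappa$ from $z$ to $z+w_\kappa$ whenever both points are in $\Lambda$. This takes at most $Kn_0$ steps. The net inflow of $\kappa$ at $z$ is
$$\mathbf 1[z-w_\kappa\in\Lambda]-\mathbf 1[z+w_\kappa\in\Lambda].$$
Let $h(z)$ be the number of coordinates of $z$ equal to $0$ or $T$. If $h(z)=0$, the inflow is 0. If $h(z)=1$, it is $\chi_a(\kappa)$ when $z_a=T$ and $-\chi_a(\kappa)$ when $z_a=0$. In these cases it equals the net consumption at $z$.

If $h(z)\ge2$, inflow and consumption differ by at most $h(z)+1\le3\binom{h(z)}2$. For each type the differences sum to zero, because opposite faces of $\Lambda$ have equal size. Moreover $\sum_z\binom{h(z)}2\le2m^2n_0/T^2$. We pair surplus units with missing units of the same type, and move each along a segment in $R$ steps. The number of additional steps is at most
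$$\frac{6Km^2n_0R}{T^2}\le Kn_0.$$
Decomposing the resulting integer flows into paths gives the routing. ■

**Theorem 3.1** *An $s$-gadget exists for every power of two $s\ge4$.*

**Proof:** The vertices are $\Lambda$ and the points visited in Lemma 3.2, and the edges are the steps used there. There are at most $n_0+Kn_0$ vertices. We add isolated points of the cube until there are exactly $2Kn_0$. Lemma 3.2 gives (G2), and Lemma 3.1 gives (G4).

The tree rules satisfy (G3) because the price of a node is the average of its children's prices. For the root rules, any $p\in Q(z)$ has
$$2(p(x_+)-p(x_-))=4\langle\chi_a,p\rangle/K=4z_a/s.$$
This is $4T/s$ where the bundle is placed and 0 where the reversed bundle is placed.

For (G1), there are $K+m(K-2)\le s^4$ types and $2m(K-1)\le s^4$ rules. The number of jobs is at most $2ms^3n_0/T\le n_0$. Their total value is $m\,sT\,n_0/(T+1)\ge sKn_0/8=s|V(G)|/16$. ■

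## 4 Label Cover over a Fixed Graph

This section proves the following theorem, which does not depend on Section 3.

**Theorem 4.1** *For all integers $D\ge2$, $M\ge1$ and every $\eta\in(0,1]$ there is an integer $t$ with the following property. Let $G$ be a fixed graph of maximum degree at most $D$ and girth greater than $2t$. In randomized polynomial time we can turn a formula from Theorem 2.1 into a lift $Y$ of $G$, with $n$ vertices, and a graph $X$ with a homomorphism to $Y$, such that:*

1. *For a Yes formula, we can always choose one vertex of $X$ over each vertex of $Y$ so that adjacent vertices get adjacent choices.*
2. *For a No formula, the following holds with probability at least $9/10$. From every subgraph $S$ of $X$ with at most $M$ vertices over each vertex of $Y$, we can delete at most $\eta n$ edges so that the image in $Y$ of every remaining component is a tree.*

### 4.1 The Construction

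A *port* is a triple $(C,\nu,C')$, where the variable $\nu$ occurs in both clauses $C$ and $C'$. We allow $C=C'$. The port *starts* at $C$, and its *reverse* is $(C',\nu,C)$. Exactly 15 ports start at each clause.

In the *port game* we choose $\ell$ independent uniform ports. One player sees the clauses $C$ and the other sees the clauses $C'$. Both name satisfying assignments, and they win if they agree on the variable of every port. For a No formula they win with probability at most $\gamma^\ell$, since the second player in Theorem 2.1 can sample the clauses $C'$ privately.

Let $k$ be a large constant divisible by $(2t)^{|E(G)|}$. Give each coordinate $h\in[k]$ a function $\phi_h:E(G)\to[2t]$, using all functions equally often. For an edge $g$ of $G$, let $I_g=\{h:\phi_h(g)=1\}$. If $F$ is a set of at most $t$ other edges, then
$$I(g,F):=I_g\setminus\bigcup_{g'\in F}I_{g'}\quad\text{has size at least}\quad\frac k{2t}\Big(1-\frac1{2t}\Big)^t\ge\frac k{4t}.\tag{2}$$
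For a $k$-tuple $\omega$ of ports, let $\omega^g$ be obtained by reversing the ports in the coordinates $I_g$.

**The graph $Y$.** Let $N=15^k$. The vertices are the triples $(v,q,i)$, where $v\in V(G)$, $q$ is a $k$-tuple of clauses, and $i\in[N]$. For each edge $g$, each endpoint $v$ of $g$ and each $q$, choose an independent uniform bijection $\sigma_{g,v,q}$ from $[N]$ to the port tuples starting at $q$. Over $g=vv'$, join $(v,q,i)$ to $(v',q',i')$ if for some $\omega$
$$\sigma_{g,v,q}(i)=\omega\quad\text{and}\quad\sigma_{g,v',q'}(i')=\omega^g.\tag{3}$$
Since $\omega\mapsto\omega^g$ is an involution, this is a perfect matching. Note that $q_h=q'_h$ for $h\notin I_g$.

**The graph $X$.** A vertex of $X$ is a vertex $(v,q,i)$ of $Y$ together with a *label* in $[7]^k$. Coordinate $h$ of the label selects one of the seven satisfying assignments of $q_h$. Two vertices over the ends of the edge (3) are adjacent if their labels are equal outside $I_g$, and give the same value to the variable of $\omega_h$ for every $h\in I_g$.

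A satisfying assignment of the formula induces a label at every vertex of $Y$. This proves the first part of Theorem 4.1.

### 4.2 Small Sets Bridge Few Edges

A set $Z\subseteq V(X)$ *bridges* an edge $e$ of $Y$ if some walk in $X$ of length at most $t$ has both ends in $Z$, and its image crosses $e$ an odd number of times. We call the walk a *witness*. By the girth assumption, its image in $Y$ is a tree which maps injectively to $G$.

**Lemma 4.1** *There is an absolute constant $C_0\ge1$ with the following property. Fix $t\ge2$, a graph $G$ as above and $\zeta\in(0,1]$, and let $k$ be large enough. Then for every No formula, with probability at least $9/10$, every set $Z$ with $|Z|\le\zeta n$ bridges at most $C_0t^2\zeta n$ edges.*

**Proof:** For $E'\subseteq E(G)$, call $e$ *$E'$-bridged* if it has a witness whose image contains $e$ as its only edge over $E'$. Suppose each edge of $G$ joins $E'$ independently with probability $1/t$. A bridged edge is then $E'$-bridged with probability at least $\frac1t(1-\frac1t)^{t-1}\ge\frac1{3t}$.

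Put $C_1=8\ln28/\ln(1/\gamma)$ and $C_0=3(C_1+1)$. It suffices to show that, with probability $9/10$, every pair $(Z,E')$ has at most $(C_1+1)t\zeta n$ edges that are $E'$-bridged. Below, $c$ and $c'$ are constants independent of $k$ and of the formula.

Fix $Z$, $E'$, and the bijections belonging to edges outside $E'$. For $y\in V(Y)$, let $Z(y)$ consist of the vertices of $Z$ whose image is joined to $y$ by a path of at most $t$ edges, none over $E'$. These sets are now determined, and $\sum_y|Z(y)|\le D^{t+1}\zeta n$. Call $y$ *crowded* if $|Z(y)|>D^{t+2}$. At most $\zeta n$ edges have a crowded end.

Orient the edges of $G$ arbitrarily. A *candidate* is a tuple $(g,\omega,i,i')$ with $g=vv'\in E'$ and $i,i'\in[N]$. It names the vertices $y=(v,q,i)$ and $y'=(v',q',i')$, where $\omega$ starts at $q$ and $\omega^g$ starts at $q'$. It is *realized* if (3) holds. There are at most $DnN^2$ candidates, and the realized ones correspond to the edges of $Y$ over $E'$.

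Call the candidate *dangerous* if $y,y'$ are not crowded and there are $x\in Z(y)$, $x'\in Z(y')$ and a set $F\subseteq E(G)\setminus\{g\}$ of size at most $t$ with the following property. The labels of $x$ and $x'$, read as assignments to $q$ and $q'$, agree on the variable of $\omega_h$ for every $h\in I(g,F)$. This definition does not involve the bijections belonging to $E'$.

*An $E'$-bridged edge $e=yy'$ with no crowded end is a dangerous candidate.* The edge $e$ separates the two ends of its witness in the image tree. Let $x$ be the end on the side of $y$, and $x'$ the other. Then $x\in Z(y)$ and $x'\in Z(y')$. Let $F$ be the set of edges of $G$, other than $g$, under the witness. For $h\in I(g,F)$, the clause and label in coordinate $h$ can change only when the walk crosses $e$. Every such crossing preserves the value of the variable of $\omega_h$, so $x$ and $x'$ agree on it.

*At most a $c\gamma^{k/(4t)}$ fraction of the candidates is dangerous.* Order each set $Z(y)$. Fix $g,i,i',F$, two positions in $[D^{t+2}]$, and the ports of $\omega$ outside $I(g,F)$. The remaining ports are the questions of a port game. The first player's clauses determine $y$, and the second player's determine $y'$. Let them answer with the labels at the fixed positions of $Z(y)$ and $Z(y')$, or arbitrarily if these do not exist. By (2) they win with probability at most $\gamma^{k/(4t)}$. We sum over $F$ and the two positions.

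*Few dangerous candidates are realized.* If $u$ distinct candidates can be realized together, they prescribe $2u$ distinct values of the bijections. A uniform bijection takes $\ell$ prescribed values with probability $(N-\ell)!/N!\le(3/N)^\ell$. Let $u=\lceil C_1t\zeta n\rceil$. For large $k$, the probability that at least $u$ dangerous candidates are realized is at most
$$\left(\frac{3c\gamma^{k/(4t)}DnN^2}{u}\right)^{u}\left(\frac3N\right)^{2u}\le\left(c'\gamma^{k/(4t)}\right)^u\le\gamma^{ku/(8t)}\le28^{-k\zeta n}.$$

There are $2^{|E(G)|}$ choices of $E'$. For large $k$ there are at most $(3\cdot7^k/\zeta)^{\zeta n}\le14^{k\zeta n}$ choices of $Z$. The total failure probability is at most $2^{|E(G)|-k\zeta n}\le1/10$. Outside this event, every pair $(Z,E')$ has at most $\zeta n+C_1t\zeta n$ edges that are $E'$-bridged. ■

### 4.3 Cutting into Trees

We now choose the parameters. Let $\eta'=\eta/(2DM^2)$. For a positive integer $r$, put
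$$t=4r+1,\qquad\theta=\lceil32C_0M^3t^2/\eta\rceil,\qquad\zeta=8M/\theta.$$
Since $\theta$ is only quadratic in $r$, we can fix $r$ so that $(1+\eta')^r>M+D\theta$. This choice depends only on $D$, $M$ and $\eta$. Assume the conclusion of Lemma 4.1, and let $S$ be as in Theorem 4.1.

Let $f$ be an edge of $S$ over $e$. The vertices of $Y$ within distance $2r$ of an end of $e$ induce a tree, which $e$ divides into two sides. Call $f$ *thick* if, among the vertices within distance $2r$ in $S$ of an end of $f$, at least $\theta$ lie over each side.

**Lemma 4.2** *There are at most $\eta n/2$ thick edges.*

**Proof:** Put each vertex of $S$ into $Z$ independently with probability $4/\theta$. With probability at least $1/2$ we have $|Z|\le\zeta n$. The image of a thick edge is bridged whenever $Z$ meets both of the sets counted in the definition. This fails with probability at most $2\exp(-4)<1/20$.

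By Markov's inequality, some $Z$ with $|Z|\le\zeta n$ bridges at least half of the images of thick edges. At most $M^2$ edges of $S$ have the same image. The number of thick edges is therefore at most $2M^2C_0t^2\zeta n\le\eta n/2$. ■

**Lemma 4.3** *After the thick edges are deleted, every ball of radius $r$ has at most $M+D\theta$ vertices.*

**Proof:** The image of the ball is a tree. Each edge $e$ of this tree lies under an edge $f$ of the ball that is not thick, and the whole ball is within distance $2r$ of an end of $f$. Hence fewer than $\theta$ vertices of the ball lie over one side of $e$. Direct $e$ away from that side.

Some vertex $y$ of the tree has no outgoing edge. At most $M$ vertices of the ball lie over $y$, and fewer than $\theta$ lie over each of the at most $D$ branches at $y$. ■

**Proof of Theorem 4.1:** Only the second part remains. Delete the thick edges, pick a vertex, and let $B_\ell$ be its ball of radius $\ell$. By Lemma 4.3 and the choice of $r$, some $\ell<r$ has $|B_{\ell+1}|\le(1+\eta')|B_\ell|$. Degrees in $S$ are at most $DM$, so at most $DM\eta'|B_\ell|$ edges leave $B_\ell$. Delete them, set $B_\ell$ aside, and repeat in the remaining graph.

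These rounds delete at most $DM\eta'\cdot Mn=\eta n/2$ edges in total. Together with Lemma 4.2 this gives the bound $\eta n$. Every remaining component has radius less than $r$, so its image is a tree. ■

## 5 The Reduction

Fix a power of two $s\ge2^{10}$ and an $s$-gadget. Let $D\ge2$ bound its degrees, and let $\mu$ bound the number of jobs at a vertex. Put
$$H=sR^2,\qquad M=4R\mu D^{H+2R+1},\qquad\eta=\frac1{MR}.$$
Take $t$ from Theorem 4.1, and lift the gadget to girth greater than $2t$. This changes neither $D$ nor $\mu$. Theorem 4.1 now gives graphs $X$ and $Y$, where $Y$ is an $s$-gadget with $n$ vertices.

### 5.1 The Instance

Set
$$B=8s^8,\qquad P=4Bs^4,\qquad W=PR,\qquad L=sRW^2=2^{13}s^{43}.$$
Every facility has lower bound $L$ and opening cost 0.

Give each type an integer *code* in $[0,B)$, so that a multiset of two types is determined by the sum of its codes. For example, number the types from 0, take a prime $\pi\in[s^4,2s^4]$, and give type $\kappa$ the code $2\pi\kappa+(\kappa^2\bmod\pi)$ [6]. The code of a multiset is the sum of its codes. Number the rules from 0 as well.

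**Demands.** We use three kinds of *small* clients.

- A *good* of type $\kappa$ has demand $W+\mathrm{code}(\kappa)$.
- A *fresh ticket* for rule $\rho$ has demand $P+4B\rho+\mathrm{code}(\mathrm{Out}(\rho))$.
- A *used ticket* for rule $\rho$ has demand $P+4B\rho+\mathrm{code}(\mathrm{In}(\rho))$.

Ticket demands lie in $[P,2P)$. The demand of a ticket determines its rule and whether it is fresh.

**Metric.** The edges of $X$ have length 1. For each $y\in V(Y)$ add a *hub*, joined by edges of length $R$ to all vertices of $X$ over $y$. Each facility is a new leaf attached by an edge of length 1. We use shortest path distances, truncated at $L$.

**Facilities.** For each $y$ and each job at $y$, with rule $\rho$, we create the following.

- An *office* is attached to the hub of $y$. One fresh ticket for $\rho$ is located there. Its *quota* is the demand of a used ticket for $\rho$.
- A *workshop* is attached to every vertex of $X$ over $y$. The two goods $\mathrm{Out}(\rho)$ and one used ticket for $\rho$ are located there. Its quota is their total demand,
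$$2W+P+4B\rho+\mathrm{code}(\mathrm{In}(\rho))+\mathrm{code}(\mathrm{Out}(\rho)).\tag{4}$$

The quantity (4) is also the total demand of the goods $\mathrm{In}(\rho)$ and a fresh ticket for $\rho$. Every quota is less than $3W$.

Finally, each facility has one *large* client at its location, with demand $L$ minus the quota. This demand is at least $L/2$.

By (G2), the inputs and the outputs of all jobs of $Y$ form the same multiset. So the quotas sum to the total small demand, and the total demand is $L$ times the number of facilities.

### 5.2 Analysis

**Lemma 5.1** *For a Yes formula, some solution of cost at most $18Wn$ gives every facility load exactly $L$.*

**Proof:** Use the vertices of $X$ chosen in Theorem 4.1. For each job, its workshop at the chosen vertex exchanges tickets with its office. The goods of these workshops are assigned according to the matching in (G2). All other clients stay where they are. Every quota is met exactly.

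At most $2n$ goods move. Each has demand at most $2W$, and their total distance is at most $n+4n$. At most $2n$ tickets move, each with demand at most $2P$, over distance $R+2\le2R$. The cost is at most $10Wn+8PRn=18Wn$. ■

For the next two lemmas, fix a feasible solution of cost at most $sWn/100$. We classify facilities by the small clients they receive.

- A workshop for $\rho$ is *idle* if it receives exactly goods of types $\mathrm{Out}(\rho)$ and a used ticket for $\rho$.
- A workshop for $\rho$ is *active* if it receives exactly goods of types $\mathrm{In}(\rho)$ and a fresh ticket for $\rho$.
- An office is *settled* if it receives exactly one used ticket for its rule.

All other facilities are *faulty*.

**Lemma 5.2** *The number $\beta$ of faulty facilities is at most $n/R$. Together they receive exactly $\beta$ tickets and at most $2\beta$ goods.*

**Proof:** Suppose that $\ell$ large clients are served away from their own facilities. Each costs at least $L$, so $\ell\le sWn/(100L)$.

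The *excess* of a facility is the small demand it receives minus its quota. The excesses are integers and sum to zero. If a facility keeps its large client and receives no other large client, feasibility makes its excess nonnegative. There are at most $2\ell$ other facilities, each with excess at least $-3W$. The positive excesses therefore sum to at most $6\ell W$.

It follows that at most $7\ell W$ facilities have nonzero excess. They receive small demand at most $21\ell W^2+6\ell W$, and hence at most $22\ell W$ goods.

An office of excess zero receives no good and exactly one ticket, so it is settled. A workshop of excess zero receives at most two goods. Since there are exactly two goods per workshop overall, at most $22\ell W$ workshops of excess zero receive fewer than two.

Consider a workshop for $\rho$ with excess zero and two goods. By (4), the rest of its quota lies strictly between 0 and $2P$. So it receives exactly one ticket, say for rule $\rho'$. A sum of four codes lies in $[0,4B)$, so comparison with (4) gives $\rho'=\rho$. The two goods then have total code $\mathrm{code}(\mathrm{Out}(\rho))$ if the ticket is used, and $\mathrm{code}(\mathrm{In}(\rho))$ if it is fresh. By the choice of codes, the workshop is idle or active.

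Thus $\beta\le29\ell W\le n/R$. A facility that is not faulty receives as many goods and as many tickets as are located at it. Each facility has one ticket and at most two goods located at it, and the second claim follows. ■

**Lemma 5.3** *If the conclusion of the second part of Theorem 4.1 holds, there is no feasible solution of cost at most $sWn/100$.*

**Proof:** Consider such a solution. There is one fresh ticket for each job of $Y$. It goes either to an active workshop for the same rule or to a faulty facility. By (G1) and Lemma 5.2,
$$\sum_{\text{active workshops}}\mathrm{val}(\rho)\ \ge\ \frac{sn}{16}-\beta R\ \ge\ \frac{sn}{16}-n.\tag{5}$$

*Trips.* For each type, draw an arc from the location of each good to the facility serving it. Decompose these arcs into cycles, and paths from facilities with a net loss to facilities with a net gain. Discard the cycles, and replace each path by a direct *trip* between its ends. Goods have demand at least $W$, so by the triangle inequality the trips have total length at most $sn/100$.

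An active workshop for $\rho$ starts two trips, of types $\mathrm{Out}(\rho)$, and ends two, of types $\mathrm{In}(\rho)$. All other endpoints of trips are at faulty facilities, and there are at most $4\beta$ of these endpoints.

Call an active workshop *remote* if its ticket travelled more than $H$. There are at most $sWn/(100PH)\le n/R$ remote workshops. Call a trip *exceptional* if one of its ends is faulty or remote. There are at most $8n/R$ such trips.

Call any other trip *short* if its length is less than $2R$. A shortest path for a short trip cannot visit a hub. Apart from its two leaf edges, it is a path in $X$ with at most $2R$ vertices. Let $S$ be the union of these paths.

*Few paths lie over each vertex.* Suppose the path of a short trip has a vertex over $y$. The workshop starting the trip received its ticket from an office whose vertex of $Y$ is within distance $H+2R$ of $y$. There are at most $\mu D^{H+2R+1}$ such offices. Each has one ticket, and each workshop starts two trips. So at most $M/(2R)$ paths have a vertex over $y$.

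Hence $S$ has at most $M$ vertices over $y$, and each edge of $S$ lies on at most $M$ paths. Delete the at most $\eta n$ edges given by Theorem 4.1. They lie on at most $M\eta n=n/R$ paths, whose trips we also declare exceptional. There are now at most $9n/R$ exceptional trips.

*Prices.* The image of each remaining component of $S$ is a tree in $Y$. Starting from a root and using (G4), choose a vector in $Q(y)$ for each vertex $y$ of this tree, so that adjacent vectors differ by at most 4 in every coordinate. Give each vertex of the component the vector of its image. Different components are treated independently.

Each vertex of $X$ outside $S$ gets an arbitrary vector from the set $Q(y)$ of its image $y$. A workshop gets the vector of the vertex it is attached to, and an office gets the zero vector.

The *gain* of a trip is the price of its type at its end minus the price at its start. We bound the total gain $\Gamma$ in two ways.

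Summing by facilities, each active workshop contributes the value of its rule, by (G3). Each endpoint at a faulty facility contributes at least $-R$. By (5),
$$\Gamma\ge\frac{sn}{16}-n-4\beta R\ge\frac{sn}{16}-5n.$$

Summing by trips, no trip gains more than $2R$. In particular, a trip of length at least $2R$ gains at most its length. A short trip that is not exceptional stays within one component, and so gains at most four times its length. Therefore
$$\Gamma\le4\cdot\frac{sn}{100}+2R\cdot\frac{9n}R=\frac{sn}{25}+18n.$$

The two bounds give $9s/400\le23$, which is false for $s\ge2^{10}$. ■

For fixed $s$ the instance has polynomial size. With $C=18Wn$, Lemmas 5.1 and 5.3 give the following.

**Theorem 5.1** *Let $s\ge2^{10}$ be a fixed power of two, and let $L=2^{13}s^{43}$. A randomized polynomial time reduction maps a SAT instance to a number $C$ and an instance of Load Balanced Facility Location. The instance has common lower bound $L$, no opening costs, and integer demands summing to $L$ times the number of facilities. Moreover:*

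1. *If the input is satisfiable, some solution of cost at most $C$ gives every facility load exactly $L$.*
2. *Otherwise, with probability at least $9/10$, every feasible solution costs more than $sC/1800$.*

## 6 Lower Bounds on the Tradeoff

**Theorem 6.1** *Unless $NP\subseteq BPP$, for every sufficiently small constant $\delta>0$, Load Balanced Facility Location with unsplittable demands has no polynomial time $(\delta^{-1/43}/5400)$-approximation with slack $\delta$. This holds for randomized algorithms, and for instances with a common lower bound and no opening costs.*

**Proof:** Let $s$ be the largest power of two with $L=2^{13}s^{43}<1/\delta$. Then $s\ge\delta^{-1/43}/3$, and $s\ge2^{10}$ for small $\delta$. Run the algorithm on the instance of Theorem 5.1. Loads are integers and $\delta L<1$, so a load of at least $(1-\delta)L$ is at least $L$.

Accept if the output is feasible and costs at most $sC/1800$. A satisfiable input is accepted with probability at least $2/3$. An unsatisfiable one is accepted with probability at most $1/10$. ■

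**Theorem 6.2** *Unless $NP\subseteq BPP$, for every sufficiently small constant $\delta>0$, unsplittable facility location with uniform capacities has no polynomial time $(\delta^{-1/43}/5400)$-approximation with slack $\delta$, even without opening costs.*

**Proof:** Use the same instance with capacity $U=L$. The solution in the first part of Theorem 5.1 respects the capacities. An integer load of at most $(1+\delta)L$ is at most $L$. Since the total demand is $L$ times the number of facilities, a solution with such loads has every load equal to $L$. It is therefore feasible for the lower bounds, and the previous proof applies. ■

These theorems allow any dependence of the running time on $\delta$. The algorithm of [10] is polynomial in $1/\delta$ as well, and among such algorithms its exponent is the best possible. This needs only number partitioning.

**Theorem 6.3** *Fix $\epsilon\in(0,1)$. Unless $P=NP$, no deterministic algorithm for Load Balanced Facility Location with unsplittable demands takes $\delta$ as input, runs in time polynomial in the instance size and $1/\delta$, and is an $O(\delta^{-1+\epsilon})$-approximation with slack $\delta$.*

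**Proof:** In 3-Partition we are given $3q$ integers strictly between $A/4$ and $A/2$, with sum $qA$. We ask whether they can be split into $q$ groups of sum $A$. This is NP-hard even when the integers are written in unary [8].

Let $L=(qA)^{\lceil2/\epsilon\rceil}$ and $\delta=1/(2L)$. Take a star with $q$ unit edges, and put the integers at the center as clients. Each leaf has a free facility with lower bound $L$ and a client of demand $L-A$. As before, the slack does not change which loads are allowed.

If the partition exists, there is a feasible solution of cost $qA\le L^{\epsilon/2}$. The algorithm then returns cost $O(L^{1-\epsilon/2})$, which is less than $L$ for large inputs. If the partition does not exist, some leaf client must be served at another leaf, at cost $2(L-A)\ge L$. Since $1/\delta$ is polynomial in the input size, we can decide 3-Partition in polynomial time. ■

## Open Problems

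For constant slack, and assuming $NP\not\subseteq BPP$, the best exponent of $1/\delta$ lies between $1/43$ and 1. We do not know whether running time $n^{f(\delta)}$ allows an exponent below 1. It would also be interesting to derandomize Theorem 4.1, which would give Theorems 6.1 and 6.2 under $P\ne NP$.
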